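# A min–max formula and a sharp approximation threshold for the partial inverse arborescence problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2021, Frank and Hajdu gave a min–max formula for the smallest $\ell_1$-change of a cost-function that makes a given spanning arborescence a cheapest one. We ask what happens when the input $B$ does not span, and only has to become part of a cheapest spanning arborescence of root $r_0$. If $B$ is itself an arborescence of root $r_0$, we prove a min–max formula and obtain an $O(mn)$ algorithm that changes costs only on $B$. For an arbitrary input, it is easy to come within a factor 2 of the optimum. We show that achieving a factor $2-\varepsilon$ is NP-hard for every $\varepsilon>0$, even if all costs are 0 or 1 and $B$ is a dipath or a star avoiding $r_0$. Finally, the problem is polynomially solvable for inputs of at most two edges and strongly NP-hard for (disconnected) inputs of three edges.

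*Keywords:* Partial inverse optimization, Arborescence, Min–max theorem, Hardness of approximation

## 1. Introduction

Let $D=(V,A)$ be a loopless digraph with $n$ nodes, $m$ edges, and a root-node $r_0$ that no edge enters. An **arborescence** is a directed tree, not necessarily spanning, all of whose nodes can be reached from one of them, its **root**. A spanning arborescence of $D$ with root $r_0$ is an **$r_0$-arborescence**. A cheapest one can be found by the algorithm of Chu and Liu [6].

The inverse arborescence problem asks for the least change of a cost-function $w_0:A\to\mathbf R_+$ after which a prescribed $r_0$-arborescence is a cheapest one. Hu and Liu [16] solved it in strongly polynomial time. Frank and Hajdu [10] found a min–max formula and a greedy algorithm, and Frank and Horváth [11] recently simplified the formula.

All these works prescribe the entering edge of every node. In the **partial inverse arborescence problem**, the input is only a subset $B$ of some $r_0$-arborescence. The $r_0$-arborescences including $B$ are its **completions**. A cost-function $w:A\to\mathbf R$ is **good** if some completion of $B$ is a cheapest $r_0$-arborescence with respect to $w$. We seek a good $w$ of minimum **deviation** $|w-w_0|:=\sum[|w(a)-w_0(a)|:a\in A]$, and denote this minimum by $\mu^*$.

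Partial inverse problems have been studied for several other structures; see [15] for a recent overview. The assignment version is polynomially solvable in the $\ell_1$-norm (Yang and Zhang [19]) and NP-hard when the changes are bounded (Yang [18]). The minimum cut version is strongly NP-hard (Gassner [14]). The spanning tree version is tractable if no cost may increase (Cai et al. [4]), while the unrestricted $\ell_1$-problem for matroids is NP-hard (Bérczi, Mendoza-Cadena and Soto [2]). We know of no earlier treatment of arborescences. The convex framework of Frank and Murota [12] does not apply, since the good cost-functions form a union of cones that need not be convex.

A natural method is to take a cheapest completion of $B$ and solve the ordinary inverse problem for it. The analogous method is exact, for example, for matroids in the $\ell_\infty$-norm [2]. Our goal is to determine how well it does for arborescences, and whether anything does better.

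The answer depends on the position of the root. If $B$ is an arborescence of root $r_0$, the method is exact, and the formula of Frank and Horváth extends to $B$ (Theorem 3.2). In general the method loses a factor of at most 2, because the dual object in [10,11] splits into two arborescences. This factor turns out to be the exact approximation threshold of the problem, already when $B$ is an arborescence with a different root (Theorem 4.3). We also locate the boundary in terms of $|B|$: three edges are NP-hard (Theorem 4.4), while two can be handled in polynomial time by a different algorithm (Theorem 5.4).

### 1.1. Terminology and notation

We mostly follow [10]. An edge $uv$ **enters** a set $Z$ if $v\in Z$ and $u\notin Z$, and $\varrho_Q(Z)$ counts the edges of $Q$ entering $Z$. An edge-set **covers** a family if it enters each of its members. A family is **intersecting** if it contains the union and the intersection of any two non-disjoint members. A digraph is **root-connected** if all its nodes are reachable from $r_0$. We write $\tilde w(Q):=\sum[w(a):a\in Q]$ and $\alpha^+:=\max\{\alpha,0\}$.

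For a cost-function $w$, let $\tau(w)$ and $\tau_B(w)$ be the minimum cost of an $r_0$-arborescence and of a completion of $B$, respectively. For an $r_0$-arborescence $F$, let $\mu(F,w)$ be the $\ell_1$-distance of $w$ from the set of cost-functions for which $F$ is a cheapest one. Thus $\mu^*$ is the minimum of $\mu(F,w_0)$ over the completions $F$.

An edge is **admissible** if it belongs to $B$ or its head is not the head of an edge of $B$. The completions are exactly the $r_0$-arborescences consisting of admissible edges.

## 2. Arborescences and their inverse problem

### 2.1. Known results on dual solutions

Let $y$ be a non-negative function on the non-empty subsets of $V-r_0$. A set $Z$ with $y(Z)>0$ is a **$y$-set**, and $\|y\|$ is the sum of the values of $y$. We say that $y$ is **on** a family $\mathcal F$ if every $y$-set is in $\mathcal F$. The **load** of an edge $a$ is
$$\lambda_y(a):=\sum[y(Z):a\text{ enters }Z].$$
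Given $c:A\to\mathbf R_+$, we call $y$ **$c$-feasible** if $\lambda_y\le c$, and an edge $a$ **tight** if $\lambda_y(a)=c(a)$.

**Theorem 2.1** (Bock [3], Fulkerson [13]). *If $D$ is root-connected and $c\ge0$, then $\tau(c)=\max\{\|y\|:y\text{ is }c\text{-feasible}\}$.* ■

Let $\mathcal F$ be an intersecting family covered by $A$. The **greedy algorithm** for $\mathcal F$ starts from $y\equiv0$. While some member of $\mathcal F$ is entered by no tight edge, it selects an inclusionwise minimal such member $Z$, and raises $y(Z)$ until an edge entering $Z$ becomes tight.

**Theorem 2.2** (Frank [9]). *Every run of the greedy algorithm maximizes $\|y\|$ over the $c$-feasible functions on $\mathcal F$, and the maximum equals the minimum cost of a cover of $\mathcal F$. The resulting $y$-sets form a laminar family, and $y$ is integer-valued if $c$ is.* ■

### 2.2. Known min–max theorems for spanning inputs

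For an $r_0$-arborescence $F$, the family
$$\mathcal F_F:=\{Z\subseteq V-r_0:\varrho_F(Z)=1\}$$
is intersecting [10]. For a $w_0$-feasible $y$ on $\mathcal F_F$, define
$$w_y(a):=\begin{cases}\lambda_y(a)&\text{if }a\in F,\\ w_0(a)&\text{if }a\in A-F.\end{cases}\tag{2.1}$$
Then $y$ is $w_y$-feasible and $\tilde w_y(F)=\|y\|$. Hence $F$ is a cheapest $r_0$-arborescence for $w_y$, and $|w_y-w_0|=\tilde w_0(F)-\|y\|$. In view of Theorem 2.2, the main result of [10] can be stated as follows.

**Theorem 2.3** (Frank and Hajdu [10]). *For $w_0\ge0$,*
$$\mu(F,w_0)=\tilde w_0(F)-\max\{\|y\|:y\text{ is a }w_0\text{-feasible function on }\mathcal F_F\}.\qquad■$$

The next form is derived with the help of the disjoint arborescence theorem of Edmonds [7].

**Theorem 2.4** (Frank and Horváth [11]). *For $w_0\ge0$, the value $\mu(F,w_0)$ is the maximum of $2\tilde w_0(F)-\tilde w_0(F_1)-\tilde w_0(F_2)$ over the $r_0$-arborescences $F_1,F_2$ with $F\subseteq F_1\cup F_2$.* ■

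### 2.3. First consequences for partial inputs

**Corollary 2.5.** *Let $\gamma:=\tau_B(w_0)-\tau(w_0)$, and let $F$ be a cheapest completion of $B$. Then*
$$\gamma\le\mu^*\le\mu(F,w_0)\le2\gamma.$$
*In particular, a good cost-function of deviation at most $2\mu^*$ can be computed in polynomial time.*

**Proof.** Let $F^*$ be a cheapest $r_0$-arborescence. For any completion $F'$, Theorem 2.4 with the pair $F^*,F'$ gives $\mu(F',w_0)\ge\tilde w_0(F')-\tau(w_0)\ge\gamma$. The same theorem gives $\mu(F,w_0)\le2\tau_B(w_0)-2\tau(w_0)$. ■

Call $(F,y)$ a **compatible pair** if $F$ is a completion of $B$ and $y$ is a $w_0$-feasible function on $\mathcal F_F$. Its **value** is $\tilde w_0(F)-\|y\|$. By Theorem 2.3,
$$\mu^*\text{ is the minimum value of a compatible pair.}\tag{2.2}$$
We shall repeatedly use the fact that an edge of cost 0 enters no $y$-set.

**Claim 2.6.** *Let $y$ be $w_0$-feasible. Let $Q$ be a set of admissible edges such that $(V,Q)$ is root-connected and $\varrho_Q(Z)\le1$ for every $y$-set $Z$. Then every $r_0$-arborescence $F\subseteq Q$ forms with $y$ a compatible pair of value at most $\tilde w_0(Q)-\|y\|$.*

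**Proof.** $F$ is a completion, since its edges are admissible. It enters each $y$-set at least once, hence exactly once. The bound follows from $w_0\ge0$. ■

## 3. Solution for an input arborescence of root $r_0$

In this section, $B$ is an arborescence of root $r_0$, and $U$ is its node-set. We first exploit the freedom of choice in the greedy algorithm.

**Lemma 3.1.** *Let $F$ be a cheapest completion of $B$ with respect to $w_0\ge0$. Run the greedy algorithm for $\mathcal F_F$ and $w_0$, selecting sets disjoint from $U$ as long as possible. Then every edge of $F-B$ is tight at termination.*

**Proof.** Let $\mathcal F'$ consist of the members of $\mathcal F_F$ disjoint from $U$. This family is intersecting, and it contains every member of $\mathcal F_F$ that is a subset of one of its members. Hence the initial part of the run is a complete run for $\mathcal F'$. Let $y'$ be its result.

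Delete the edges with head in $U$ and shrink $U$ into the root. The spanning arborescences of this digraph correspond to the completions of $B$, so $F-B$ is a cheapest one. By Theorem 2.1, there is a $w_0$-feasible $y''$ on the subsets of $V-U$ with $\|y''\|=\tilde w_0(F-B)$. Equality must hold throughout
$$\tilde w_0(F-B)\ge\sum[y''(Z)\varrho_F(Z):Z\subseteq V-U]\ge\|y''\|,$$
so $y''$ is on $\mathcal F'$. Theorem 2.2 now gives
$$\sum[\lambda_{y'}(a):a\in F-B]=\|y'\|\ge\|y''\|=\tilde w_0(F-B).$$
Thus the edges of $F-B$ are tight for $y'$, and they remain tight afterwards. ■

**Theorem 3.2.** *Let $w_0\ge0$, and let $B$ be an arborescence of root $r_0$ in a root-connected digraph $D$. Then*
$$\mu^*=\max\{2\tau_B(w_0)-\tilde w_0(F_1)-\tilde w_0(F_2):\ F_1,F_2\ r_0\text{-arborescences},\ B\subseteq F_1\cup F_2\}.\tag{3.1}$$
*Every cheapest completion $F$ of $B$ satisfies $\mu(F,w_0)=\mu^*$. Moreover, there is an optimal cost-function $w^*$ with $0\le w^*\le w_0$ that agrees with $w_0$ outside $B$ and is integer-valued if $w_0$ is.*

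**Proof.** For any $w:A\to\mathbf R$, let $\varphi(w)$ denote the maximum in (3.1) with $w$ in place of $w_0$. We first show that
$$\varphi(w)=\mu(F,w)\quad\text{whenever }F\text{ is a cheapest completion with respect to }w.\tag{3.2}$$
Adding the same constant to all costs affects neither side, so we may assume $w\ge0$. A pair whose union includes $F$ also includes $B$, and $\tilde w(F)=\tau_B(w)$. Hence $\mu(F,w)\le\varphi(w)$ by Theorem 2.4.

For the converse, apply Lemma 3.1 and (2.1) with $w$ in place of $w_0$, and put $t:=w-w_y$. Then $t\ge0$, $t$ vanishes outside $B$, and $\tilde t(B)=\mu(F,w)$. Let $B\subseteq F_1\cup F_2$. Since $F$ is a cheapest $r_0$-arborescence for $w-t$, we have
$$\tau_B(w)-\tilde w(F_i)\le\tilde t(B)-\tilde t(B\cap F_i)=\tilde t(B-F_i)\qquad(i=1,2).$$
The sets $B-F_1$ and $B-F_2$ are disjoint. Adding the two inequalities therefore gives $\varphi(w)\le\tilde t(B)$, and (3.2) follows.

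It remains to exclude that some other completion needs a smaller change. Let $w_1$ be any good cost-function, and put $w_\theta:=(1-\theta)w_0+\theta w_1$. The cost of each completion is affine in $\theta$. Hence there are numbers $0=\theta_0<\dots<\theta_h=1$ and completions $F^1,\dots,F^h$ such that $F^l$ is a cheapest completion throughout the closed interval $[\theta_{l-1},\theta_l]$.

On this interval, (3.2) shows that $\varphi(w_\theta)=\mu(F^l,w_\theta)$ is the distance of $w_\theta$ from a fixed set. By the triangle inequality,
$$\varphi(w_{\theta_{l-1}})-\varphi(w_{\theta_l})\le(\theta_l-\theta_{l-1})\,|w_1-w_0|.$$
Since $w_1$ is good, (3.2) gives $\varphi(w_1)=0$. Summing over $l$, we obtain $\varphi(w_0)\le|w_1-w_0|$. Consequently,
$$\varphi(w_0)\le\mu^*\le\mu(F,w_0)=\varphi(w_0)$$
for every cheapest completion $F$. The function $w^*:=w_y$ obtained from Lemma 3.1 has the stated properties. ■

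**Algorithm.** Compute a cheapest completion $F$ by applying the algorithm of Chu and Liu to the admissible edges. Then run the algorithm of [10, Section 4.2] on $F$. It implements the greedy algorithm by processing the edges of $F$ in any order in which descendants come first, so we may process $F-B$ before $B$. This yields $w^*$ in $O(mn)$ time. A maximizing pair for $F$ in Theorem 2.4, computable in polynomial time [11], is also a maximizer in (3.1).

**Remark 3.3.** Even the inequality $\max\le\min$ in (3.1) depends on the root. Let $B=\{sv_1,\dots,sv_k\}$ with $k\ge2$, and let the other edges be $r_0s$ and all the edges $r_0v_i$ and $v_is$. Give $r_0s$ cost 1 and every other edge cost 0. Then $\mu^*=1$. But each $sv_i$ is the only edge of $B$ missed by some $r_0$-arborescence of cost 0. Hence the maximum in (3.1) is 2, and changes confined to $B$ need deviation $k$.

## 4. Hardness for inputs avoiding the root

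### 4.1. The factor 2 cannot be improved

Let $G$ be an acyclic digraph with source $r_0$ and sink $s$. Suppose that every other node, called an **inner** node, has a colour. Suppose also that there is an $r_0s$-dipath and that each such dipath has exactly $N$ inner nodes. Let $K$ be the total number of colours, and let $\kappa(P)$ be the number of colours on a dipath $P$.

Construct $D$ from $G$ by adding a node $s'$, one node for each colour, and the following edges:

- the edges of an arbitrary arborescence $B$ of root $s$ whose other nodes are $s'$ and the colour nodes;
- the edges $r_0s'$ and $s's$;
- edges in both directions between each inner node and the node of its colour.

The edges of $G$ entering inner nodes and the edges of $B$ entering colour nodes have cost 1. All other edges have cost 0.

**Lemma 4.1.** *For this instance, $\mu^*=N+\min\{\kappa(P):P\text{ an }r_0s\text{-dipath of }G\}$.*

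**Proof.** Let $(F,y)$ be a compatible pair, and let $P$ be the $r_0s$-dipath in $F$. The other nodes of $B$ are descendants of $s$, so $P$ lies in $G$. Hence $\tilde w_0(F)\ge N+K$.

Let $Z$ be a $y$-set. Since no edge of cost 0 enters $Z$, it avoids $s'$ and $s$, and it contains an inner node precisely if it contains the node of its colour. Thus $Z$ contains a colour node. As $s\notin Z$, some edge of $B$ enters $Z$, and its head is a colour node $v$. No other edge of $F$ enters $Z$. Therefore $P$ avoids $Z$, and the colour $v$ does not occur on $P$.

So every $y$-set is entered by one of the $K-\kappa(P)$ edges of $B$ whose heads are colours missing from $P$. These edges have cost 1, whence $\|y\|\le K-\kappa(P)$. The value of $(F,y)$ is thus at least $N+\kappa(P)$.

Conversely, given $P$, extend $P\cup B$ to a completion $F$ by attaching each remaining inner node to the node of its colour. Then $\tilde w_0(F)=N+K$. For each colour missing from $P$, put $y=1$ on the set formed by its colour node and its inner nodes. These sets are disjoint, each is entered once by $F$, and only edges of cost 1 enter them. Hence $(F,y)$ is a compatible pair of value $N+\kappa(P)$, and (2.2) completes the proof. ■

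To approach the ratio 2, we need instances in which either some dipath has very few colours, or no dipath repeats more than a few. Hardness of minimizing the number of colours is customarily derived from label cover (compare [5]). The repetitions are controlled below by the device behind Feige's $k$-prover system [8].

A **label cover** instance consists of a bipartite graph $(X,X';E)$ without isolated nodes, a label set $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each $e\in E$. A labelling $\sigma:X\cup X'\to\Sigma$ **satisfies** $e=xx'$, where $x\in X$, if $\pi_e(\sigma(x))=\sigma(x')$.

**Theorem 4.2** ([1,17]; see [8] for regularity). *For every $\delta>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish instances in which some labelling satisfies all edges from those in which every labelling satisfies at most $\delta|E|$ edges. This holds even if all nodes of $X'$ have the same degree.* ■

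**Theorem 4.3.** *For every $\varepsilon>0$, it is NP-hard to approximate $\mu^*$ within a factor $2-\varepsilon$. This holds even if $w_0$ is $\{0,1\}$-valued and $B$ is a dipath avoiding $r_0$, and likewise if $B$ is a star avoiding $r_0$.*

**Proof.** Fix $k\ge3$ with $(2k-1)/(k+1)>2-\varepsilon$, and take an instance from Theorem 4.2 with $\delta:=1/k^2$.

A **test** is a sequence $T=(e_1,\dots,e_k)$ of edges, repetitions allowed, with a common end in $X'$. The number $M$ of tests is polynomial, since $k$ is fixed. A **slot** is a pair $(T,i)$ with $1\le i\le k$, and it belongs to the end $x$ of $e_i$ in $X$. There are $N:=kM$ slots. If $x$ has label $\alpha$, this slot receives the colour $(T,\pi_{e_i}(\alpha))$.

For each $x\in X$ and $\alpha\in\Sigma$, form a dipath with one node for each slot of $x$, coloured as prescribed by $\alpha$. Order $X$ arbitrarily. Join the last node of each dipath of an element of $X$ to the first node of each dipath of the next element. Join $r_0$ to the dipaths of the first element, and those of the last element to $s$, in the same way. The $r_0s$-dipaths of the resulting digraph $G$ correspond to the labellings of $X$, and each has $N$ inner nodes. Apply Lemma 4.1, choosing $B$ to be a dipath or a star.

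If a labelling satisfies all edges, then the $k$ slots of each test have the same colour. Hence $\mu^*\le N+M=(k+1)M$.

Suppose now that every labelling satisfies at most $\delta|E|$ edges, and let $\sigma$ be a labelling of $X$. For $x'\in X'$ and $\beta\in\Sigma$, let $\eta(x',\beta)$ be the fraction of the edges $e=xx'$ at $x'$ with $\pi_e(\sigma(x))=\beta$. For $i\ne j$, the fraction of tests whose $i$th and $j$th slots have the same colour is
$$\frac1{|X'|}\sum_{x'}\sum_\beta\eta(x',\beta)^2\le\frac1{|X'|}\sum_{x'}\max_\beta\eta(x',\beta)\le\delta.$$
Indeed, the middle term is the fraction of edges satisfied by the best extension of $\sigma$ to $X'$. So at least $N-\binom k2\delta M\ge N-M$ colours occur, and $\mu^*\ge2N-M=(2k-1)M$. An approximation within $2-\varepsilon$ would distinguish the two cases. ■

### 4.2. Three input edges

**Theorem 4.4.** *Computing $\mu^*$ is strongly NP-hard when $B$ consists of a dipath of two edges and one further, node-disjoint edge.*

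**Proof.** Consider a 3-SAT formula with $p$ variables and $q$ clauses, and put $J:=p+1$. Take nodes $r_0,s,s',u,t,t'$, a **literal node** for each of the $2p$ literals, and a **clause node** $(C,\ell)$ for each literal $\ell$ of each clause $C$. Let $B:=\{ss',s'u,tt'\}$, where $s'u$ has cost $J+1$ and the other two edges have cost 0. The remaining edges are as follows.

- The **clause network** has layers $\{r_0\}$, the nodes of the first clause, …, the nodes of the last clause, $\{s\}$. The **literal network** has layers $\{u\}$, the two literals of the first variable, …, those of the last variable, $\{t\}$. In both, an edge of cost 1 leads from each node to each node of the next layer.
- A **conflict edge** of cost $J$ leads from each clause node $(C,\ell)$ to the literal node $\bar\ell$.
- The edges $r_0s'$, $s's$, $ut'$, $t'u$, $t't$ have cost 0. There are also edges of cost 0 from $u$ to all clause nodes and from $t$ to all literal nodes.

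We show that $\mu^*\ge p+q+2$, with equality if and only if the formula is satisfiable.

Let $(F,y)$ be a compatible pair. The $r_0s$-dipath $P_1$ of $F$ avoids $s'$ and $u$, so it lies in the clause network and costs $q+1$. The $r_0t$-dipath of $F$ ends either with a $ut$-dipath $P_2$ of the literal network, of cost $p+1$, or with a conflict edge followed by at least one edge of the literal network, of total cost at least $p+2$. Hence
$$\tilde w_0(F)\ge(q+1)+(p+1)+(J+1),$$
and equality requires the first alternative.

The edges of cost 0 force every $y$-set to avoid $s,s'$ and to contain $u,t',t$. Thus $s'u$ enters every $y$-set, so $\|y\|\le J+1$. The value of the pair is therefore at least $p+q+2$.

Suppose that equality holds. Then $P_2$ exists and $\|y\|=J+1$. As $s'u$ is the only edge of $F$ entering a $y$-set, every $y$-set avoids $P_1$ and includes $P_2$. A conflict edge from $P_1$ to $P_2$ would have load $J+1$, so there is none. Declare the literals on $P_2$ true. For each node $(C,\ell)$ of $P_1$, the literal $\bar\ell$ is not on $P_2$, so $\ell$ is true. The formula is satisfied.

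Conversely, given a satisfying assignment, choose $P_1$ and $P_2$ through true literals. Extend $B\cup P_1\cup P_2$ to a completion $F$ by edges of cost 0 leaving $u$ and $t$. Let $Z_1$ consist of $t'$ and the nodes of $P_2$. Obtain $Z_2$ from $Z_1$ by adding all literal nodes, and $Z_3$ from $Z_2$ by adding the clause nodes with false literals. Give these three sets the $y$-values $1$, $J-1$, $1$.

No edge of cost 0 enters any of the three sets. An edge of the literal network can enter only $Z_1$, and an edge of the clause network only $Z_3$. The conflict edge leaving $(C,\ell)$ does not enter $Z_1$ if $\ell$ is true, and does not enter $Z_3$ if $\ell$ is false. Hence $y$ is $w_0$-feasible. The only edge of $F$ entering the three sets is $s'u$, so $(F,y)$ is a compatible pair of value $p+q+2$. ■

## 5. Algorithm for two input edges

If $|B|=1$, lowering the cost of its edge by $\gamma$ yields a good cost-function, which is optimal by Corollary 2.5. Let now $|B|=2$, and let $b_1,b_2$ be the heads of its edges. Whenever $i\in\{1,2\}$, we write $j$ for the other index.

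### 5.1. Reduced instances

An instance is **reduced** if $V$ has a partition into $V_0,V_1,V_2$ whose parts are spanned by arborescences of cost 0 with roots $r_0,b_1,b_2$, respectively. The edges of these three arborescences are admissible.

**Claim 5.1.** *Finding a completion $F$ with $\mu(F,w_0)=\mu^*$ reduces in polynomial time to the same task for a reduced instance.*

**Proof.** For each node $v\notin\{r_0,b_1,b_2\}$, subtract the least cost of an edge entering $v$ from the costs of all edges entering $v$. This shifts the cost of every $r_0$-arborescence equally, so it changes no value $\mu(F,w_0)$. Select an edge of cost 0 entering each such $v$. If the selected edges include no directed circuit, the instance is reduced.

Otherwise, let $C$ be such a circuit. For a feasible $y$, every $y$-set includes or avoids $C$, so the feasible functions of $D$ and of the contracted digraph $D/C$ correspond to each other. If $(F,y)$ is a compatible pair in $D$, then Claim 2.6 applies to the image of $F$ in $D/C$. If $(F,y)$ is a compatible pair in $D/C$, then it applies to $F\cup C$ in $D$. Hence the two optima agree, and an optimal completion lifts from $D/C$ to $D$. Repeating this step at most $n$ times gives a reduced instance. ■

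From now on the instance is reduced. Let $d(u,v)\in[0,\infty]$ be the $w_0$-distance from $u$ to $v$ in $D$, with all edges allowed. A function $p:V\to\mathbf R$ is a **potential** if $p(v)-p(u)\le d(u,v)$ for all $u,v$. A non-negative triple $z=(z_0,z_1,z_2)$ is **allowed** if
$$z_0+z_i\le d(r_0,b_i)\quad\text{and}\quad z_i\le d(b_j,b_i)\qquad(i=1,2).\tag{5.1}$$
For an allowed $z$, define the potentials
$$\begin{aligned}p_0(v)&:=\min\{z_0,\ d(r_0,v)\},\\ f_i(v)&:=(z_i-d(v,b_i))^+,\\ g_i(v)&:=\min\{z_i,\ d(b_j,v),\ (d(r_0,v)-z_0)^+\}.\end{aligned}$$
By (5.1), $g_i(b_i)=z_i$, and hence $f_i\le g_i$. The definition of a reduced instance gives
$$g_i(v)>0\ \Longrightarrow\ v\in V_i,\quad p_0(v)=z_0,\quad f_j(v)=g_j(v)=0.\tag{5.2}$$

A **free move** is a step of cost 0 from $b_i$ to another node of $V_0\cup V_i$. Consider a walk $W=(x_0=r_0,x_1,x_2,\dots)$ whose steps are admissible edges or free moves, and which visits both $b_1$ and $b_2$. Let $k_i$ be the index of its first visit to $b_i$. We call $W$ a **$z$-walk** if

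**(W0)** $p_0$ is non-decreasing along $W$;

**(W1)** $f_i(x_s)\le g_i(x_t)$ whenever $i\in\{1,2\}$ and $s\le t\le k_i$.

Let $\omega(z)$ be the minimum cost of a $z$-walk ($\infty$ if there is none). The segment $(x_s,\dots,x_t)$ is denoted by $W[s,t]$.

### 5.2. Compatible pairs and walks

**Lemma 5.2.** *There is an allowed $z$ with $\omega(z)-z_0-z_1-z_2\le\mu^*$.*

**Proof.** Let $(F,y)$ be a compatible pair of value $\mu^*$. By Theorem 2.2, we may assume that the $y$-sets form a laminar family. A $y$-set avoids $V_0$, and it contains $b_i$ if it meets $V_i$. In particular, no free move enters it. Say that it is of type 0 if it contains both $b_1$ and $b_2$, and of type $i$ if it contains only $b_i$. By laminarity, each set of type 1 or 2 is included in each set of type 0.

For $h=0,1,2$, let $z_h$ be the total $y$-value of the sets of type $h$, and let $\psi_h(v)$ be the total $y$-value of those containing $v$. By feasibility, the sets containing $v$ but not $u$ have total value at most $d(u,v)$. This gives (5.1), as well as
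$$\psi_0(v)\le d(r_0,v),\qquad z_i-\psi_i(v)\le d(v,b_i),\qquad\psi_i(v)\le d(b_j,v).$$
It also gives $z_0+\psi_i(v)\le d(r_0,v)$ whenever $\psi_i(v)>0$. Hence $f_i\le\psi_i\le g_i$.

Let $x$ be the last common node of the dipaths of $F$ from $r_0$ to $b_1$ and to $b_2$. By symmetry, assume $x\notin V_2$. Let $W$ follow $F$ from $r_0$ to $b_1$, make a free move to $x$ (unless $x=b_1$), and follow $F$ to $b_2$. Its cost is at most $\tilde w_0(F)$, and it enters each $y$-set at most once. Therefore $\psi_0$ and $\psi_2$ are non-decreasing along $W$, and so is $\psi_1$ up to $b_1$. This proves (W1). It also shows that $d(r_0,v)\ge z_0$ for all nodes $v$ of $W$ from $b_1$ on.

If $z_0=0$, then (W0) holds. Otherwise, let $x_t$ be the last term of $W$ with $d(r_0,x_t)<z_0$. Then $t<k_1$. Replace $W[0,t]$ by a shortest dipath of $D$. By (5.1), each node $v$ of this dipath has $d(v,b_i)>z_i$, so $v\ne b_i$ and $f_i(v)=0$ for $i=1,2$. Thus the new edges are admissible, (W1) is preserved, and (W0) now holds. We conclude that $\omega(z)\le\tilde w_0(F)$, while $z_0+z_1+z_2=\|y\|$. ■

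Condition (W1) is weaker than the existence of a matching dual solution. The next lemma shows that the difference disappears for a cheapest walk.

**Lemma 5.3.** *From an allowed $z$ and a cheapest $z$-walk, one can construct in polynomial time a compatible pair of value at most $\omega(z)-z_0-z_1-z_2$.*

**Proof.** Let $W$ be the walk. We may assume that $k_1<k_2$ and that $W$ ends at index $k_2$. Replace the segment from $x_{k_1}$ to the last term outside $V_2$ by a free move, or delete it if it ends at $b_1$. This only removes terms, so $W$ remains a cheapest $z$-walk. Now every edge used after $b_1$ has its head in $V_2$.

Fix $i\in\{1,2\}$, and put $q_t:=\max\{f_i(x_s):s\le t\}$ for $t\le k_i$. This sequence is non-decreasing, runs from 0 to $z_i$, and satisfies $f_i(x_t)\le q_t\le g_i(x_t)$ by (W1). Each increment is at most the cost of the corresponding step. For an edge this holds because $f_i$ is a potential, while a free move before index $k_i$ ends outside $V_i$, where $f_i=0$. We claim that
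$$q_t-q_s\le d(x_s,x_t)\qquad(s,t\le k_i).\tag{5.3}$$

Suppose that (5.3) fails for $s,t$. Then $s<t$. Let $R$ be a shortest dipath from $x_s$ to $x_t$ in $D$, and put $q(v):=q_t-d(v,x_t)$ for $v$ on $R$. These numbers are non-decreasing along $R$ and lie in $(q_s,q_t]$. Since $f_i$ and $g_i$ are potentials,
$$f_i(v)\le q_s+d(x_s,v)<q(v)\le g_i(v).\tag{5.4}$$
In particular, $v\ne b_i$ and $g_i(v)>0$. By (5.2), $R$ lies in $V_i-b_i$, so its edges are admissible. The nodes of $W[t,k_i]$ also have $g_i\ge q_t>0$.

We construct a cheaper walk $W'$.

- If $k_j$ is not between $s$ and $t$, replace $W[s,t]$ by $R$. The cost of $R$ is less than $q_t-q_s$, and that of $W[s,t]$ is at least $q_t-q_s$.
- If $s<k_j<t$, let $W'$ consist of $W[0,s]$, $R$, $W[t,k_i]$, the free move from $b_i$ to $x_s$, and $W[s,k_j]$. Here $q_{k_j}\le g_i(b_j)=0$. Hence the omitted segment $W[k_j,t]$ costs at least $q_t$, which exceeds the cost of $R$.

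In both cases the retained numbers $q_l$, together with the numbers $q(v)$ on the interior of $R$, form a non-decreasing sequence between $f_i$ and $g_i$ up to $b_i$. So $W'$ satisfies (W1) for $i$.

Furthermore, $W'$ arises from $W$ by deleting terms other than $x_{k_j}$ and inserting, directly after $x_s$, nodes with $g_i>0$. By (5.2), the inserted nodes have the same values of $p_0,f_j,g_j$ as $x_s$. So (W0), and (W1) for $j$, are preserved. Thus $W'$ is a cheaper $z$-walk, and this contradiction proves (5.3).

Define
$$p_i(v):=\max\{(q_t-d(v,x_t))^+:t\le k_i\}.$$
This is a potential. It satisfies $p_i\le g_i$, since $q_t\le g_i(x_t)$ and $g_i$ is a non-negative potential. By (5.3), $p_i(x_t)=q_t$ for $t\le k_i$.

For each $p\in\{p_0,p_1,p_2\}$, list its distinct values as $0=\theta_0<\theta_1<\cdots$, and assign $\theta_l-\theta_{l-1}$ to the set $\{v:p(v)\ge\theta_l\}$ for $l\ge1$. Let $y$ be the sum of the three assignments. Then $\|y\|=z_0+z_1+z_2$, and
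$$\lambda_y(uv)=\sum[(p_h(v)-p_h(u))^+:h=0,1,2].$$
If at most one term is positive, the load is at most $w_0(uv)$. By (5.2), $p_1(v)$ and $p_2(v)$ are not both positive. So in the remaining case the positive terms are those of $p_0$ and of one $p_i$. Then $d(r_0,u)<z_0$ and $0<p_i(v)\le d(r_0,v)-z_0$, whence
$$\lambda_y(uv)\le(z_0-d(r_0,u))+(d(r_0,v)-z_0)\le w_0(uv).$$
Thus $y$ is $w_0$-feasible.

The functions $p_0$ and $p_2$ are non-decreasing along $W$. So is $p_1$ up to $b_1$, and all later edges have their heads in $V_2$, where $p_1=0$. Hence the edges of $W$ enter each $y$-set at most once. Let $Q$ consist of these edges and the three arborescences of cost 0. By induction along $W$, every node of $W$ is reachable from $r_0$ in $Q$. In particular $b_1$ and $b_2$ are, so $(V,Q)$ is root-connected. Claim 2.6 now gives the required pair. ■

**Theorem 5.4.** *The partial inverse arborescence problem is solvable in polynomial time when $|B|\le2$.*

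**Proof.** By Claim 5.1 and Theorem 2.3, it suffices to find an optimal compatible pair in a reduced instance with $|B|=2$. By the two lemmas and (2.2),
$$\mu^*=\min\{\omega(z)-z_0-z_1-z_2:z\text{ allowed}\},\tag{5.5}$$
and a minimizer yields such a pair.

For a given $z$, finding a cheapest $z$-walk is a shortest path problem on $O(n^3)$ states. A state records the current node and, for each $i$, either that $b_i$ has been visited or the largest value of $f_i$ met so far.

It remains to restrict $z$ to a list of polynomial size. Let $\Delta$ be the set of finite sums $d(u,v)+d(u',v')$. It contains 0 and all finite distances. Fix a minimizer $z$ in (5.5) and a cheapest $z$-walk $W$, and regard (W0) and (W1) as conditions on the triple. Condition (W0) says that $z_0\le d(r_0,x_{t+1})$ whenever $d(r_0,x_t)>d(r_0,x_{t+1})$. With $\alpha:=d(x_s,b_i)$, an inequality in (W1) says that
$$z_i\le\alpha+d(b_j,x_t)\quad\text{and}\quad\bigl(z_i\le\alpha\ \text{ or }\ z_0+z_i\le\alpha+d(r_0,x_t)\bigr).$$

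From each alternative, keep an inequality satisfied by $z$. Together with the other conditions, (5.1) and non-negativity, these define a polytope containing $z$. For every $z'$ in this polytope, $W$ is a $z'$-walk. A vertex maximizing the sum of the coordinates is therefore also a minimizer in (5.5). This vertex is determined by three independent equations of the form $z_h=\beta$ or $z_0+z_i=\beta$ with $\beta\in\Delta$. There are polynomially many such systems, and we try all allowed triples that they determine. ■

**Remark 5.5.** By (2.1) and Theorem 2.2, every input $B$ has an optimal cost-function that is non-negative, nowhere exceeds $w_0$, and is integer-valued if $w_0$ is. Hence all the results above remain valid if the new costs must be non-negative, if increases are forbidden, or if integer costs must stay integer.

**Remark 5.6.** The input in Theorem 4.3 is connected but has many edges, while the one in Theorem 4.4 has three edges but is disconnected. We leave open the complexity for an arborescence $B$ that avoids $r_0$ and has a fixed number $k\ge3$ of edges.
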